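# A short convergence proof for the modified nonmonotone Armijo line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Shi and Wang proved that a descent method using their modified nonmonotone Armijo line search satisfies $\liminf_k(-g_k^Td_k/\|d_k\|)=0$. They assume that the objective is bounded below, that its gradient is uniformly continuous on an open convex set containing the initial level set, and that the Lipschitz estimates lie between two positive constants. We give a short proof in which the nonmonotonicity is handled by taking one upper limit. It needs uniform continuity only on the level set and only the upper bound on the estimates. The memory may be unbounded, provided that the oldest stored index tends to infinity. Under their Lipschitz hypotheses and with bounded memory, we also show that $\sum_k(g_k^Td_k/\|d_k\|)^2<\infty$, which yields their other two global convergence theorems. Their R-linear rate, for uniformly convex objectives under the angle condition, also receives a direct proof.

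**Keywords** Unconstrained optimization · Nonmonotone line search · Global convergence

**Mathematics Subject Classifications (2020)** 90C30 · 65K05 · 49M37

## 1 Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. Starting from $x_0$, a line search method computes

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,2,\dots \tag{2}$$

Write $f_k=f(x_k)$ and $g_k=g(x_k)$. Every direction in this paper satisfies

$$g_k^Td_k<0, \tag{3}$$

so the slope $\gamma_k=-g_k^Td_k/\|d_k\|$ is positive. Some results also use the sufficient descent condition

$$g_k^Td_k\le -c\|g_k\|^2 \tag{4}$$

or the angle condition

$$\gamma_k\ge\tau_0\|g_k\|, \tag{5}$$

with constants $c>0$ and $\tau_0\in(0,1]$.

The nonmonotone line search of Grippo, Lampariello and Lucidi [7] compares a trial value with

$$F_k=\max_{0\le j\le m(k)}f_{k-j} \tag{6}$$

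in place of $f_k$. Sun, Han and Sun [12] developed a general theory of such rules. Shi and Wang [11] added a quadratic term to the acceptance test and chose the first trial step from a Lipschitz estimate $L_k$. Their main result [11, Theorem 3.1] is that $\liminf\gamma_k=0$, under the hypotheses recalled in Section 3.

The difficulty with (6) is that the acceptance inequalities do not telescope. Earlier work deals with this in three ways.

(a) **Backward induction.** Grippo et al. [7] show that the window maxima decrease, and then argue backwards from the indices at which they are attained. A recent version is [8, Lemma 3.7]. Grapiglia and Sachs [6] give a short argument for rules with $F_k-f_k\to0$, but for (6) they import this limit from earlier work.

(b) **Blocks.** Dai [3] groups the iterations into blocks, proves by induction that the block maxima decrease, and sums the smallest decrease in each block. Shi and Wang follow this route, then extract a subsequence and split it into two cases. Cartis, Sampaio and Toint [2] obtain complexity bounds by tracking the decrease through successive windows.

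(c) **Merit functions.** For direct search, Ding, Tran and Vicente [4] subtract a different correction from each stored value and prove that the corrected maximum decreases at each successful step.

We show that the main theorem of [11] needs none of these constructions. If the slopes stay away from zero, then $f_{k+1}\le F_k-\Delta$ for a fixed $\Delta>0$. For bounded $\{f_k\}$ this is impossible, because $\limsup F_k\le\limsup f_k$.

The tools are classical. Upper limits are a standard device for recursions with delays, and our memory condition $k-m(k)\to\infty$ is the usual one for asynchronous iterations [1]. The auxiliary function in Lemma 3.1 is that of Moré and Thuente [9]. Our contribution is the short proof obtained by combining the two. No result from the literature is used without proof.

Section 2 states the assumptions and the line search. Section 3 proves the main theorem and then the other global convergence theorems of [11]. Section 4 treats the convergence rate, and Section 5 concludes.

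## 2 Nonmonotone Armijo line search

Let $\Omega=\{x\in R^n: f(x)\le f_0\}$. The hypotheses of [11] are the following.

- (H1) $f$ is bounded below on $R^n$.
- (H2) $g$ is uniformly continuous on an open convex set $B\supseteq\Omega$.
- (H2)′ $g$ is Lipschitz continuous, with constant $L>0$, on an open convex set $B\supseteq\Omega$.

**(D) Modified nonmonotone Armijo line search** [11]. Fix $\sigma\in(0,\frac12)$, $\rho\in(0,1)$ and $\mu\in[0,2)$. At iteration $k$, take $L_k>0$ and an integer $m(k)\in[0,k]$, and put $s_k=-g_k^Td_k/(L_k\|d_k\|^2)$. The step-size $\alpha_k$ is the largest $\alpha\in\{s_k,s_k\rho,s_k\rho^2,\dots\}$ satisfying

$$f(x_k+\alpha d_k)-F_k\le\sigma\alpha\Big[g_k^Td_k+\tfrac12\alpha\mu L_k\|d_k\|^2\Big]. \tag{7}$$

**Algorithm (D)** Stop if $g_k=0$. Otherwise choose $d_k$ satisfying (3), find $\alpha_k$ by (D), apply (2), and repeat.

Throughout, $\{x_k\}$ is an infinite sequence generated by Algorithm (D). We say that the memory is *bounded* if $m(k)\le M$ for all $k$ and some integer $M\ge0$.

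**Remark 2.1** Condition (15) of [11] is printed as $m(k)\le\min[m(k-1),M]$ with $m(0)=0$, which forces $m(k)\equiv0$. The intended condition is evidently $m(k)\le\min[m(k-1)+1,M]$, as in [7]. Both are cases of bounded memory.

We measure steps by their length. Put $e_k=d_k/\|d_k\|$ and $t_k=\alpha_k\|d_k\|$. The first trial length is $\gamma_k/L_k$, and with $t=\alpha\|d_k\|$ the test (7) reads

$$f(x_k+te_k)\le F_k-\sigma t\Big(\gamma_k-\tfrac12\mu L_kt\Big). \tag{8}$$

All small $t>0$ pass this test, since $f(x_k+te_k)=f_k-\gamma_kt+o(t)$ and $F_k\ge f_k$. The search therefore terminates. As $L_kt_k\le\gamma_k$, the accepted step satisfies

$$f_{k+1}\le F_k-\kappa t_k\gamma_k,\qquad \kappa=\sigma\Big(1-\frac\mu2\Big)>0. \tag{9}$$

In particular $f_{k+1}\le\max_{j\le k}f_j$, so every $x_k$ lies in $\Omega$.

## 3 Global convergence

Theorem 3.1 of [11] assumes (H1), (H2), bounded memory and

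$$0<u_0\le L_k\le U_0\quad\text{for all }k. \tag{10}$$

It is a special case of the following statement.

**Theorem 3.1** *Suppose that (H1) holds, $g$ is uniformly continuous on $\Omega$, $L_k\le U_0$ for all $k$, and $k-m(k)\to\infty$. Then*

$$\liminf_{k\to\infty}\Big(-\frac{g_k^Td_k}{\|d_k\|}\Big)=0. \tag{11}$$

The proof uses one observation about backtracking.

**Lemma 3.1** *If $\alpha_k<s_k$, then some $y\in\Omega$ satisfies*

$$\|y-x_k\|<t_k/\rho\quad\text{and}\quad\|g(y)-g_k\|\ge(1-\sigma)\gamma_k.$$

*Proof* Let $\psi(t)=f(x_k+te_k)-f_k+\sigma\gamma_kt$. The length $t_k/\rho$ failed (8). Since $F_k\ge f_k$ and $\mu\ge0$, this gives $\psi(t_k/\rho)>0$. Also $\psi(0)=0$ and $\psi'(0)=-(1-\sigma)\gamma_k<0$. Hence $\psi$ attains its minimum over $[0,t_k/\rho]$ at an interior point $\bar t$, where $\psi(\bar t)<0$ and $\psi'(\bar t)=0$.

Put $y=x_k+\bar te_k$. From $\psi(\bar t)<0$ we get $f(y)<f_k$, so $y\in\Omega$. Moreover,

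$$\|g(y)-g_k\|\ge(g(y)-g_k)^Te_k=\psi'(\bar t)-\psi'(0)=(1-\sigma)\gamma_k.\qquad\square$$

*Proof of Theorem 3.1* If (11) fails, there is $\epsilon>0$ with $\gamma_k\ge\epsilon$ for all $k$. Choose $\delta>0$ such that $\|g(x)-g(y)\|<(1-\sigma)\epsilon$ whenever $x,y\in\Omega$ and $\|x-y\|<\delta$.

If $\alpha_k=s_k$, then $t_k=\gamma_k/L_k\ge\epsilon/U_0$. Otherwise Lemma 3.1 forces $t_k>\rho\delta$. By (9),

$$f_{k+1}\le\sup_{j\ge k-m(k)}f_j-\Delta,\qquad \Delta=\kappa\epsilon\min\{\epsilon/U_0,\ \rho\delta\}>0.$$

The number $\Lambda=\limsup f_k$ is finite, because $\inf f\le f_k\le f_0$. Since $k-m(k)\to\infty$, the supremum above tends to $\Lambda$. Taking upper limits gives $\Lambda\le\Lambda-\Delta$, a contradiction. $\square$

**Corollary 3.1** *Under the hypotheses of Theorem 3.1 and (5), $\liminf\|g_k\|=0$.*

*Proof* Combine (5) and (11). $\square$

**Remark 3.1** The proof in [11] applies (H2) at a mean value point of the rejected segment, without checking that this point belongs to $B$. The minimizer of $\psi$ belongs to $\Omega$ automatically, so the set $B$ is not needed here.

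**Remark 3.2** The memory condition cannot simply be omitted. Take $f(x)=x^2/2$ on $R$, $x_0=2$, $d_k=-g_k$ and $m(k)=k$, with $L_0=2$ and $L_k=1/2$ for $k\ge1$. At every first trial, the left side of (7) is $-3/2$ and the right side is $-2\kappa>-1$, so the trial is accepted. The iterates are $2,1,-1,1,-1,\dots$, and $\gamma_k=1$ for $k\ge1$.

This completes the treatment of the main theorem. We now turn to the results of [11] that assume a Lipschitz gradient. Some of them require $uL<L_k\le UL$ for positive constants $u$ and $U$, which is a case of (10).

**Lemma 3.2** *Suppose that (H2)′ and (10) hold. Put $\eta=\kappa\min\{1/U_0,\ \rho(1-\sigma)/L\}$ and $C=L/(2u_0^2)$. Then, for all $k$,*

$$\eta\gamma_k^2\le F_k-f_{k+1}\quad\text{and}\quad f_{k+1}-f_k\le C\gamma_k^2. \tag{12}$$

*Proof* Either $t_k=\gamma_k/L_k\ge\gamma_k/U_0$, or Lemma 3.1 gives $(1-\sigma)\gamma_k\le Lt_k/\rho$. The first inequality now follows from (9).

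The segment from $x_k$ to $x_{k+1}$ lies in $B$, and $t_k\le\gamma_k/u_0$. Therefore

$$f_{k+1}-f_k=\int_0^{t_k}g(x_k+te_k)^Te_k\,dt\le\int_0^{t_k}(-\gamma_k+Lt)\,dt\le\tfrac12Lt_k^2\le C\gamma_k^2.\qquad\square$$

Lemma 3.3 of [11] sums one term from each block, namely the smallest. The next lemma sums all the terms. Its proof limits how far the values can climb back within a window. Bounds of this kind also appear in the Kurdyka–Łojasiewicz analyses of [10] and [8, Lemma 3.9].

**Lemma 3.3** *Suppose that (H1), (H2)′ and (10) hold and that the memory is bounded. Then*

$$\sum_{k=0}^\infty\Big(\frac{g_k^Td_k}{\|d_k\|}\Big)^2<\infty. \tag{13}$$

*Proof* Let $W_k=\max\{f_j:\max(0,k-M)\le j\le k\}$. Since $f_{k+1}\le F_k\le W_k$, the sequence $\{W_k\}$ is nonincreasing.

Fix $k$. For $i\ge k$ we have $F_i\le W_k$, so (12) gives $f_{i+1}-f_i\le(C/\eta)(W_k-f_{i+1})$. With $A=1+C/\eta$, this says

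$$W_k-f_i\le A\,(W_k-f_{i+1}).$$

One of $f_{k+1},\dots,f_{k+M+1}$ equals $W_{k+M+1}$. Applying the last inequality at most $M$ times, we obtain

$$\eta\gamma_k^2\le W_k-f_{k+1}\le A^M(W_k-W_{k+M+1}).$$

Summing over $k$ gives $\eta\sum_k\gamma_k^2\le(M+1)A^M(f_0-\inf f)$. $\square$

Theorems 3.2 and 3.3 of [11] follow at once.

**Theorem 3.2** *In addition to the hypotheses of Lemma 3.3, suppose that (4) holds and that $\|d_k\|^2\le c_1+c_2k$ for all $k$, with constants $c_1,c_2>0$. Then $\liminf\|g_k\|=0$.*

*Proof* We have $\gamma_k^2\ge c^2\|g_k\|^4/(c_1+c_2k)$. If $\|g_k\|$ stayed away from zero, the series (13) would diverge by comparison with the harmonic series. $\square$

**Theorem 3.3** *In addition to the hypotheses of Lemma 3.3, suppose that (5) holds. Then $\sum_k\|g_k\|^2<\infty$, and hence $\|g_k\|\to0$.*

*Proof* Insert (5) into (13). $\square$

## 4 Convergence rate

The rate is proved under the following hypothesis.

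(H3) $f$ is twice continuously differentiable and uniformly convex, that is, $\nabla^2f(x)\succeq m'I$ on $R^n$ for some $m'>0$.

**Lemma 4.1** *Under (H3), conditions (H1) and (H2)′ hold, $f$ has a unique minimizer $x^*$, and with $f^*=f(x^*)$,*

$$\frac{m'}2\|x-x^*\|^2\le f(x)-f^*\le\frac{\|g(x)\|^2}{2m'}\quad\text{for all }x. \tag{14}$$

*Proof* Taylor's formula gives $f(z)\ge f(w)+g(w)^T(z-w)+\frac{m'}2\|z-w\|^2$ for all $z,w$. Thus $\Omega$ is compact and a minimizer $x^*$ exists. Taking $w=x^*$ gives the left inequality and uniqueness. Taking $w=x$ and minimizing both sides over $z$ gives the right inequality. Finally, $\nabla^2f$ is bounded on an open ball containing $\Omega$, which gives (H2)′. $\square$

**Theorem 4.1** *Suppose that (H3), (5) and (10) hold and that the memory is bounded. Then there is $\omega\in(0,1)$ such that*

$$\|x_k-x^*\|\le\sqrt{2(f_0-f^*)/m'}\;\omega^k\quad\text{for all }k.$$

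*In particular, $x_k\to x^*$ at least R-linearly.*

*Proof* Put $K=C+1/(2m'\tau_0^2)$. By (12), (14) and (5),

$$f_{k+1}-f^*\le f_k-f^*+C\gamma_k^2\le K\gamma_k^2\le\frac K\eta(F_k-f_{k+1}).$$

Rearranging gives

$$f_{k+1}-f^*\le q\,(F_k-f^*),\qquad q=\frac K{K+\eta}\in(0,1).$$

Let $r=q^{1/(M+1)}$. We claim that $f_k-f^*\le r^k(f_0-f^*)$, which is clear for $k=0$. If it holds up to index $k$, then $F_k-f^*\le r^{k-M}(f_0-f^*)$, and multiplying by $q=r^{M+1}$ proves it for $k+1$. The theorem follows from (14) with $\omega=\sqrt r$. $\square$

The final induction is the standard one for contractions with bounded delay; see, for example, [5]. The corresponding step in [11] is referred to Dai [3].

**Remark 4.1** Formula (61) of [11] expresses "at least R-linearly" as $\lim\|x_k-x^*\|^{1/k}=\omega\in(0,1)$. It must be read as $\limsup\|x_k-x^*\|^{1/k}\le\omega$, which is what Theorem 4.1 gives. Equality can fail. For $f(x)=x^2/2$, $x_0=1$, $d_k=-g_k$ and $L_k=(k+2)/(k+1)$, every first trial is accepted and $x_k=1/(k+1)!$, so the limit is $0$.

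## 5 Conclusion

The main theorem of Shi and Wang follows from two facts. Slopes bounded away from zero force a fixed decrease below the reference value, and the upper limit of the reference values cannot exceed that of the function values. This argument needs no blocks, subsequences, merit function or monotonicity of the window maxima. With a Lipschitz gradient, two-sided bounds on $L_k$ and bounded memory, the two inequalities (12) yield the remaining three theorems of [11] under their original additional hypotheses.
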